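# Jackson inequalities of every order for logistic networks without cancellation

Claude

*Autonomous unpublished manuscript*

**Abstract.** We approximate $f\in C[-1,1]$ by networks with one hidden layer of logistic neurons whose positive and negative output weights add up to at most the positive and negative variations of $f$. For every $r$ we construct a nonlinear operator of this kind with at most $N$ neurons and uniform error at most $C_r\{\omega_r(f,1/N)+e^{-c_rN^{1/3}}\operatorname{osc}f\}$. For nondecreasing $f$ all output weights are nonnegative. This improves the estimate of order $\omega(f,N^{-1/2})$ of Chen and Cao. For networks subject to this restriction on the weights, and for $r\ge2$, we prove that neither the step $1/N$ nor the exponent $1/3$ can be improved.

*Keywords:* Approximation; Sigmoidal function; Neural networks; Moduli of smoothness; Monotone approximation

## 1. Introduction

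The standard example of a sigmoidal function is the logistic function

$$s(x)=\frac1{1+e^{-x}}.$$

Since $s(-x)=1-s(x)$, a network with one hidden layer of at most $N$ logistic neurons can be written as

$$g(x)=c_0+\sum_{j=1}^N c_j\,s\big(a_j(x-x_j)\big),\qquad a_j>0. \tag{1.1}$$

We call $c_1,\dots,c_N$ the output weights, $a_j$ the slopes and $x_j$ the centres.

For $f\in C[-1,1]$, let $V^+(f)$ be the supremum of $\sum_i(f(v_i)-f(u_i))$ over finite families of non-overlapping intervals $[u_i,v_i]\subset[-1,1]$. Put $V^-(f)=V^+(-f)$, $\operatorname{osc}f=\max f-\min f$ and $t_+=\max(t,0)$. We say that (1.1) is *cancellation-free for $f$* if

$$\sum_{j=1}^N (c_j)_+\le V^+(f),\qquad \sum_{j=1}^N(-c_j)_+\le V^-(f). \tag{1.2}$$

No smaller bounds allow convergence to $f$, because $V^\pm(g)\le\sum_j(\pm c_j)_+$ and $V^\pm$ is lower semicontinuous. If $f$ is nondecreasing, (1.2) makes all output weights nonnegative. If $f$ has unbounded variation, the condition is empty.

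Chen and Cao [1] used the kernel $\phi(x)=\frac12(s(x+1)-s(x-1))$ and the extension

$$F(x)=f\big(\max(-1,\min(x,1))\big)$$

to define $G_{n,d}(f,x)=\sum_{|k|\le n+d}F(k/n)\phi(nx-k)$ for $d\le n$. Their main theorem is

$$\|f-G_{n,d}(f)\|_\infty\le\omega(f,n^{-1/2})+16\|f\|_\infty\big(e^{-d}+e^{-\sqrt n}\big). \tag{1.3}$$

Summation by parts shows that on $[-1,1]$, up to $O(\|f\|_\infty e^{-d})$, their operator is the cancellation-free network

$$f(-1)+\sum_{|k|\le n}\tfrac12\Big(F\big(\tfrac{k+1}n\big)-F\big(\tfrac{k-1}n\big)\Big)s(nx-k).$$

Its accuracy is limited: for $f(x)=x^2$ the error of $G_{n,d}$ at $0$ is at least $\phi(1)n^{-2}$. The known Jackson inequalities of arbitrary order for logistic networks, recalled in Section 3, are obtained without (1.2).

Our first main result, Theorem 3 in Section 3, gives nonlinear operators that satisfy (1.2) and a Jackson inequality of any prescribed order, with step $1/N$ and a remainder of size $e^{-cN^{1/3}}\operatorname{osc}f$. Theorem 4 gives the corresponding uniform estimate when smoothness above $1/p$ is measured in $L^p$. The second main result, Theorem 5 in Section 4, shows that under (1.2), for orders $r\ge2$, both the step and the exponent $1/3$ are best possible. Section 2 prepares the construction.

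## 2. Positive sums of logistic densities

Let $\varphi_a(x)=as'(ax)$. A *positive sum* is a finite sum $\sum_jc_j\varphi_{a_j}(x-x_j)$ with $a_j>0$ and $c_j\ge0$. Write

$$\hat h(\xi)=\int_{\mathbb R}h(x)e^{-i\xi x}dx,\qquad \|h\|_*=\int_{\mathbb R}|h(x)|e^{|x|}dx.$$

The substitution $u=s(x)$ gives $\widehat{s'}(\xi)=\Gamma(1+i\xi)\Gamma(1-i\xi)=\pi\xi/\sinh\pi\xi$.

If $|\operatorname{Im}z|\le\pi/2$, then $\operatorname{Re}e^{-z}\ge0$. Together with $s'(z)=s(z)s(-z)$, this gives

$$|s(z)|\le\min(1,e^{\operatorname{Re}z}),\qquad|\arg s(z)|\le|\operatorname{Im}z|,\qquad|s'(z)|\le e^{-|\operatorname{Re}z|}. \tag{2.1}$$

We shall also use

$$\|\varphi_b(\cdot-t)\|_*\le\int_{\mathbb R}be^{-b|x-t|}e^{|x|}dx\le4e^{|t|},\qquad b\ge2. \tag{2.2}$$

The first theorem combines two classical tools: complex inversion of the Stieltjes transform in convolution form (see [2]), and Poisson summation.

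**Theorem 1.** *Let $b\ge2$, $L\ge1$ and $\tau=1/(bL)$. Let $h$ be holomorphic near the strip $|\operatorname{Im}z|\le5/b$, with $|h(x+iy)|\le\Phi(x)$ there, where $\Phi$ is continuous and $\Phi(x)=O(e^{-2|x|})$. Put*

$$w(t)=\frac b{2\pi}\int_{-\pi/b}^{\pi/b}h(t+iy)\,dy.$$

*Then*

$$\Big\|h-\tau\sum_{\nu\in\mathbb Z}w(\nu\tau)\varphi_b(\cdot-\nu\tau)\Big\|_*\le4e^{-L}\|\Phi\|_*.$$

**Proof.** The Fourier transform of $h(\cdot+iy)$ is $e^{-y\xi}\hat h(\xi)$. Hence $\hat w(\xi)=\hat h(\xi)\sinh(\pi\xi/b)/(\pi\xi/b)$, and so $h=w*\varphi_b$.

Fix $x$ and put $v(t)=w(t)\varphi_b(x-t)$. This function is holomorphic for $|\operatorname{Im}t|\le1/b$. Shifting the line of integration and using (2.1), we get

$$|\hat v(\xi)|\le e^{-|\xi|/b}\int_{\mathbb R}\Phi(t)\,be^{-b|x-t|}dt.$$

By Poisson summation, $\tau\sum_\nu v(\nu\tau)-h(x)=\sum_{l\ne0}\hat v(2\pi l/\tau)$. Since $\sum_{l\ne0}e^{-2\pi|l|L}\le e^{-L}$, the assertion follows from (2.2). □

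If $h$ is real on $\mathbb R$, then $w(t)>0$ whenever $\operatorname{Re}h>0$ on the segment of integration. We arrange this by a partition of unity made of products of logistic functions. It is refined geometrically towards the endpoints, as in Newman's approximation of $|x|$ [3].

**Theorem 2.** *Let $q$ be a polynomial of degree at most $m$ that is nonnegative on a bounded interval $\Delta$, and let $L\ge1$. There is a positive sum $\mu$ with at most $C_mL^3$ terms such that $\int_{\mathbb R}\mu=\int_\Delta q$ and*

$$\int_{\mathbb R}|q\mathbf 1_\Delta-\mu|\,e^{\operatorname{dist}(x,\Delta)/|\Delta|}dx\le C_me^{-L}\int_\Delta q. \tag{2.3}$$

**Proof.** The weight in (2.3) increases when $\Delta$ is replaced by a subinterval, so we may cut $\Delta$ at the real parts of the zeros of $q$. Leaving aside $q=0$ and rescaling, we assume that $\Delta=[0,1]$, that $\int_0^1q=1$, and that no zero of $q$ has real part in $(0,1)$. Then $|q(z)|\le C(1+|z|)^m$. All constants in this proof depend only on $m$. It suffices to estimate the norm $\|\cdot\|_*$.

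Set

$$A=16(m+1)L,\quad K=\lceil2L\rceil,\quad a_k=2^kA,\quad t_k=2^{-k-1},\quad s_k(z)=s(a_k(z-t_k)),$$

and define

$$h_k=q\,s_k\prod_{i=0}^{k-1}(1-s_i),\qquad1\le k\le K.$$

Telescoping gives

$$q(1-s_0)-\sum_{k=1}^Kh_k=q\prod_{i=0}^K(1-s_i). \tag{2.4}$$

On $[0,1]$ the right side is nonnegative, and its integral is at most $C(t_K+1/a_K)\le Ce^{-L}$.

Fix $k$. Put $b=16a_k$, $\tau=1/(bL)$ and $\delta_k(x)=\operatorname{dist}(x,[t_k,2t_k])$. For $|y|\le5/b$, (2.1) yields

$$|h_k(x+iy)|\le C(1+|x|)^me^{-a_k\delta_k(x)/2}\le\Phi_k(x):=Ce^{-|x|-a_k\delta_k(x)/4}.$$

Here we used $|x|\le1+\delta_k(x)$ and $m+1\le a_k/4$. Outside $U_k=[t_k/2,3t_k]\subset(0,1)$ we have $a_k\delta_k/4\ge L$. Therefore $\|\Phi_k\|_*\le C2^{-k}$ and

$$\int_{\mathbb R\setminus U_k}\Phi_k(x)e^{|x|}dx+\tau\sum_{\nu\tau\notin U_k}\Phi_k(\nu\tau)e^{|\nu\tau|}\le C2^{-k}e^{-L}. \tag{2.5}$$

Apply Theorem 1 to $h_k$ and keep only the nodes in $U_k$. Since $|w|\le\Phi_k$, (2.2) and (2.5) show that

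$$\mu_k=\tau\sum_{\nu\tau\in U_k}w(\nu\tau)\varphi_b(\cdot-\nu\tau)$$

satisfies $\|h_k\mathbf 1_{[0,1]}-\mu_k\|_*\le C2^{-k}e^{-L}$. It has at least one and at most $20AL+1$ terms.

We check that its coefficients are positive. Let $t\in U_k$ and $|y|\le\pi/b$. By (2.1), the logistic factors of $h_k(t+iy)$ have total argument at most $2a_k|y|\le\pi/8$ in absolute value. Every zero $\zeta$ of $q$ satisfies $|t-\zeta|\ge t_k/2$, so $|y|/|t-\zeta|\le1/A$. As $q(t)>0$, the factorization

$$q(t+iy)=q(t)\prod_\zeta\Big(1+\frac{iy}{t-\zeta}\Big)$$

gives $|\arg q(t+iy)|\le2m/A\le1/8$. Thus $\operatorname{Re}h_k(t+iy)>0$, and $w(t)>0$.

By (2.4), $\sum_k\mu_k$ is within $Ce^{-L}$ of $q(1-s_0)\mathbf 1_{[0,1]}$ in $\|\cdot\|_*$. The reflection $x\mapsto1-x$ treats $qs_0\mathbf 1_{[0,1]}$ in the same way. We obtain a positive sum $\tilde\mu$ with at most $CL^3$ terms and $\|q\mathbf 1_{[0,1]}-\tilde\mu\|_*\le Ce^{-L}$.

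Its integral $M>0$ satisfies $|M-1|\le Ce^{-L}$, and $\|\tilde\mu\|_*\le4eM$ by (2.2). Hence $\mu=\tilde\mu/M$ has the required properties. □

## 3. The cancellation-free network operators

The networks (1.1), with $N$ arbitrary, are dense in $C[-1,1]$ by the theorem of Cybenko [4]. A first-order estimate with step $1/N$ was given by D. Chen [5]. Operators of the type considered in [1] were developed by Anastassiou [6] and by Costarelli and Spigler [7]. Estimates by $\omega(f,1/n)$ for such operators can be found in Coroianu, Costarelli and Kadak [8].

Higher orders are known when the output weights are unrestricted. Following the polynomial method of Mhaskar [9] and Ritter [10], Goebbels [11] proved that the best approximation by $N$ logistic neurons is at most $C_r\omega_r(f,1/N)$. That method reproduces polynomials through cancellation between large terms of opposite signs. Li, Mao and Xu [12], Fu and Wang [13], and Bi and Deng [14] have recently obtained optimal Sobolev orders with hidden parameters chosen independently of the target. These results do not impose (1.2).

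A sign restriction can lower the attainable order. For monotone polynomials the Jackson inequality already fails for $\omega_3$ (Shvedov [15]), whereas monotone splines with free knots suffer no such loss (Leviatan and Shadrin [16]). For positive mixtures of a smooth kernel, the closest work we know is that of Kruijer, Rousseau and van der Vaart [17]. They reach high orders for kernels of exponential-power type, with logarithmic losses and under smoothness assumptions on the logarithm of the density. We are not aware of an earlier Jackson inequality of arbitrary order under (1.2).

We write

$$\omega_r(f,t)=\sup_{0<h\le t}\ \max_{x,\,x+rh\in[-1,1]}\Big|\sum_{i=0}^r(-1)^i\binom ri f(x+ih)\Big|,\qquad \omega=\omega_1,$$

and $\omega_r(f,t)_p$ for the corresponding modulus in $L^p[-1,1]$.

**Theorem 3.** *For every $r\in\mathbb N$ there are $C_r,c_r>0$ with the following property. For every $f\in C[-1,1]$ and $N\ge1$ there is a network $G_{N}^{(r)}(f)$ of the form (1.1), cancellation-free for $f$, such that*

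$$\sup_{x\in\mathbb R}\big|F(x)-G_{N}^{(r)}(f,x)\big|\le C_r\Big\{\omega_r\Big(f,\frac1N\Big)+e^{-c_rN^{1/3}}\operatorname{osc}f\Big\}. \tag{3.1}$$

*Its limits at $\pm\infty$ are $f(\pm1)$. In particular, if $f$ is nondecreasing, its output weights are nonnegative and add up to $f(1)-f(-1)$.*

Since $\operatorname{osc}f\le2N\omega(f,1/N)$, the right side of (3.1) is always $O(\omega(f,1/N))$. This already improves the order in (1.3). If $f$ is not a polynomial of degree less than $r$, then $\omega_r(f,t)\ge c(f)t^r$ for $t\le1$, and the second term is negligible as $N\to\infty$. For such $f$, the order proved in [11] is therefore attained with the least possible output weights. For nondecreasing $f$ no lower bound on $f'$ is needed.

The construction also adapts to local smoothness.

**Theorem 4.** *Let $r\ge2$, $1\le p<\infty$ and $1/p<\alpha\le r$. Suppose that $f\in C[-1,1]$ and $\omega_r(f,t)_p\le Kt^\alpha$ for $t>0$. For every $N\ge1$ there is a network $g$ of the form (1.1), cancellation-free for $f$, with*

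$$\sup_{\mathbb R}|F-g|\le C\big\{KN^{-\alpha}+e^{-cN^{1/3}}\operatorname{osc}f\big\},$$

*where $C,c>0$ depend only on $r,p,\alpha$.*

For example, if $f$ is an $(r-1)$-fold integral of a function of bounded variation, the error is $O(N^{-r})$, although $\omega_r(f,1/N)$ may have exact order $N^{1-r}$.

Both theorems follow from one lemma. Fix $r\ge2$. Let $\mathcal D_j$ be the partition of $[-1,1]$ into $2^j$ equal closed intervals, and let $\|\cdot\|_I$ be the maximum norm on $I$. Put

$$E(I)=\min_{\deg P<r}\|f-P\|_I.$$

**Lemma 1.** *Let $\varepsilon,\beta>0$, let $J\ge0$ be an integer, and put $T_j=\{I\in\mathcal D_j:E(I)>\varepsilon\}$. Suppose that*

$$\sum_{I\in T_j}\frac{E(I)}\varepsilon\le2^J2^{(J-j)\beta}\qquad(j\ge0). \tag{3.2}$$

*Then there is a network $g$, cancellation-free for $f$, with $g(\pm\infty)=f(\pm1)$ and $\sup_{\mathbb R}|F-g|\le C\varepsilon$, which has at most*

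$$C\big\{2^J+\ln^3(e+\varepsilon^{-1}\operatorname{osc}f)\big\}$$

*neurons. The constant depends only on $r$ and $\beta$.*

The proof gives more neurons to each piece on a coarse level than to each piece on a fine level. This device is familiar from the comparison of spline and rational approximation [18]. The additional point here is a multilevel decomposition all of whose terms are nonnegative.

**Proof.** The set $T=\bigcup_jT_j$ is finite by uniform continuity. It contains the parent $\hat I$ of each of its members $I$ other than $I_0=[-1,1]$. Let $T^*$ consist of $I_0$ and the children of all members of $T$. The members of $T^*\setminus T$, called leaves, partition $[-1,1]$.

For $I\in T^*$, let $P_I$ be the polynomial of degree less than $r$ that interpolates $f$ at $r$ equally spaced points of $I$, including the endpoints. Then $\|f-P_I\|_I\le C_0E(I)$. Markov's inequality gives

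$$\|P_{I_0}'\|_{I_0}\le C\operatorname{osc}f,\qquad\|P_I'-P_{\hat I}'\|_I\le CE(\hat I)/|\hat I|\quad(I\ne I_0). \tag{3.3}$$

*Step 1. Removal of excess variation.* For a leaf $I$ put

$$v_I^\pm=\int_I(\pm P_I')_+,\qquad\kappa_I=\min(v_I^+,v_I^-,2rC_0\varepsilon).$$

We claim that $v_I^\pm-\kappa_I\le V_I^\pm(f)$, where the variations are taken on $I$.

Indeed, $v_I^\pm$ is a sum of at most $r$ increments of $\pm P_I$ over non-overlapping intervals, so $v_I^\pm\le V_I^\pm(f)+2rC_0\varepsilon$. This settles the case $\kappa_I=2rC_0\varepsilon$. Otherwise $v_I^\pm-\kappa_I=(\pm(v_I^+-v_I^-))_+$, and $v_I^+-v_I^-$ is the increment of $f$ over $I$. The claim follows.

Define step functions $\theta^\pm$ on each leaf by $\theta^\pm=1-\kappa_I/v_I^\pm$ if $\kappa_I>0$, and $\theta^\pm=1$ otherwise. Put $h^\pm=\theta^\pm(\pm P_I')_+$ on each leaf, and $h^\pm=0$ outside $[-1,1]$. Then

$$\int h^\pm\le V^\pm(f). \tag{3.4}$$

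The function $S(x)=f(-1)+\int_{-\infty}^x(h^+-h^-)$ equals $f$ at the endpoints of every leaf, and $\|S-P_I\|_I\le\kappa_I$ on each leaf. Hence

$$\sup_{\mathbb R}|F-S|\le C\varepsilon. \tag{3.5}$$

*Step 2. A decomposition into nonnegative terms.* We treat $h^+$. The treatment of $h^-$ is the same, with $-P_I'$ in place of $P_I'$.

Put $\eta_I=0$ on the leaves. For $I\in T$ define recursively

$$\eta_I=\max_{I'\text{ child of }I}\big(\eta_{I'}+\|P_{I'}'-P_I'\|_{I'}\big).$$

The polynomials $u_I=P_I'-\eta_I$ satisfy

$$0\le u_I-u_{\hat I}\le2\eta_{\hat I}\quad\text{on }I\qquad(I\in T^*,\ I\neq I_0). \tag{3.6}$$

Let

$$h_{I_0}=\theta^+(u_{I_0})_+\mathbf 1_{I_0},\qquad h_I=\theta^+\big[(u_I)_+-(u_{\hat I})_+\big]\mathbf 1_I\quad(I\ne I_0).$$

These functions are nonnegative, and $\sum_{I\in T^*}h_I=h^+$ almost everywhere.

Each $h_I$ has at most $4r$ nonzero polynomial pieces. To see this, note that $h_I$ vanishes outside $\{x\in I:u_I(x)>0\}$, a set with at most $r$ components. If the interior of a leaf $I'$ lies in one of them, then $P_{I'}'\ge u_I>0$ there by (3.6), and so $\theta^+=1$ on $I'$. On each component, therefore, $\theta^+$ can differ from $1$ only on the first and last leaves that overlap it. This gives at most $3r$ intervals. The sign changes of $u_{\hat I}$ add at most $r$ more.

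For $I\in T$ put

$$M_I=\sum_{I'\in T,\ I'\subseteq I}\frac{|I|}{|I'|}\frac{E(I')}\varepsilon\ \ge1.$$

By (3.3) and (3.6),

$$\int h_{I_0}\le C\operatorname{osc}f,\qquad\int h_I\le C\varepsilon M_{\hat I}\quad(I\ne I_0).$$

*Step 3. The network and its error.* Set

$$L_{I_0}=\ln(e+\varepsilon^{-1}\operatorname{osc}f),\qquad L_I=1+|j-J|+\ln M_{\hat I}\quad\text{if }\hat I\in T_j.$$

Apply Theorem 2 with $L=L_I$ to each piece of $h_I$. We obtain a positive sum $\mu_I$ with at most $CL_I^3$ terms, with $\int\mu_I=\int h_I$, and with

$$\int_{\mathbb R}|h_I-\mu_I|\,e^{\operatorname{dist}(x,I)/|I|}dx\le C\varepsilon e^{-|j-J|}\qquad(\hat I\in T_j). \tag{3.7}$$

For $I=I_0$ the bound is $C\varepsilon$. Since $h_I-\mu_I$ has integral zero, (3.7) implies

$$\Big|\int_{-\infty}^x(h_I-\mu_I)\Big|\le C\varepsilon e^{-|j-J|}e^{-\operatorname{dist}(x,I)/|I|}.$$

The sum of the last factor over one level is bounded by an absolute constant. Thus $\mu^+=\sum_{I\in T^*}\mu_I$ satisfies $|\int_{-\infty}^x(h^+-\mu^+)|\le C\varepsilon$ for all $x$.

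Construct $\mu^-$ in the same way, and put

$$g(x)=f(-1)+\int_{-\infty}^x(\mu^+-\mu^-).$$

This is a network of the form (1.1). Since $\int\mu^\pm=\int h^\pm$, it has the stated limits, and it is cancellation-free by (3.4). By (3.5) its error is at most $C\varepsilon$.

*Step 4. The number of neurons.* It remains to show that

$$\sum_{j\ge0}\sum_{I\in T_j}(1+|j-J|+\ln M_I)^3\le C2^J. \tag{3.8}$$

Let $\gamma=\min(1,\beta/2)$. We use the subadditivity of $t^\gamma$, the inequality $E(I')/\varepsilon>1$ on $T$, and (3.2). They give

$$\sum_{I\in T_j}M_I^\gamma\le\sum_{i\ge j}2^{(i-j)\gamma}\sum_{I'\in T_i}\frac{E(I')}\varepsilon\le C2^J2^{(J-j)\beta}. \tag{3.9}$$

For $j\ge J$, a term of (3.8) is at most $C(1+j-J)^3M_I^\gamma$. By (3.9), these levels contribute at most $C2^J$.

For $j<J$, put $H=2^{(J-j)(\beta+1)/\gamma}$. Since $\ln M_I\le\ln H+(\ln(M_I/H))_+$, a term of (3.8) is at most $C\{(1+J-j)^3+(M_I/H)^\gamma\}$. By (3.9) and $\#T_j\le2^j$, level $j$ contributes at most $C2^j(1+J-j)^3$. Summing over $j<J$ proves (3.8). □

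**Proof of Theorem 3.** We may assume that $f$ is not constant. Since $\omega_2\le2\omega_1$, we may also assume that $r\ge2$. Whitney's inequality [19, Chapter 6] gives $E(I)\le C_1\omega_r(f,2^{-j})$ for $I\in\mathcal D_j$. Take

$$\varepsilon=C_1\omega_r(f,2^{-J})+\exp(-2^{J/3})\operatorname{osc}f. \tag{3.10}$$

Then $T_j$ is empty for $j\ge J$. For $j<J$, the inequality $\omega_r(f,2t)\le2^r\omega_r(f,t)$ gives $E(I)\le2^{(J-j)r}\varepsilon$. So (3.2) holds with $\beta=r-1$.

Lemma 1 provides a network with at most $C_*2^J$ neurons and error at most $C\varepsilon$. If $N\ge C_*$, take the largest $J$ with $C_*2^J\le N$, and let $G_N^{(r)}(f)$ be this network. Then $2^J>N/(2C_*)$, and (3.1) follows. If $N<C_*$, use $f(-1)+(f(1)-f(-1))s(x)$, whose error is at most $\operatorname{osc}f$. □

**Proof of Theorem 4.** Let $Q_I$ be a best approximation to $f$ in $L^p(I)$ of degree less than $r$, and let $E_p(I)$ be its error. The Jackson inequality for splines with equally spaced knots [19, Chapter 7, Theorem 7.3] implies

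$$\Big(\sum_{I\in\mathcal D_i}E_p(I)^p\Big)^{1/p}\le C\omega_r(f,2^{-i})_p.$$

If $I'$ is a child of $I\in\mathcal D_i$, equivalence of norms on polynomials gives $\|Q_{I'}-Q_I\|_{I'}\le C2^{i/p}E_p(I)$. It also gives $\|f-Q_I\|_I\le C\omega(f,|I|)$, which tends to zero with $|I|$. Telescoping along nested intervals, we find for $I\in\mathcal D_j$ that

$$E(I)\le C\sum_{i\ge j}2^{i/p}\max_{I'\in\mathcal D_i,\ I'\subseteq I}E_p(I').$$

Since $\alpha>1/p$, Minkowski's inequality yields

$$\Big(\sum_{I\in\mathcal D_j}E(I)^p\Big)^{1/p}\le C_2K2^{-j(\alpha-1/p)}.$$

For nonconstant $f$, take $\varepsilon=C_2K2^{-J\alpha}+\exp(-2^{J/3})\operatorname{osc}f$. On $T_j$ we have $E(I)/\varepsilon\le(E(I)/\varepsilon)^p$, so (3.2) holds with $\beta=\alpha p-1$. We finish as in the preceding proof. □

The same operators approximate probability densities, which may vanish on arbitrary subsets of the interval.

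**Corollary 1.** *Let $h\in C[-1,1]$ be a probability density, extended by zero, and let $k,N\ge1$. There is a positive sum $\mu$ with at most $N$ terms and integral $1$ such that*

$$\|h-\mu\|_{L^1(\mathbb R)}\le C_k\big\{\omega_k(h,1/N)+e^{-c_kN^{1/3}}\big\}.$$

**Proof.** Take $f(x)=\int_{-1}^xh$, $r=k+1$ and $\mu=(G_N^{(r)}f)'$. We may assume that $N\ge C_*$. There are at most $2^J$ leaves, so (3.7) gives $\|S'-\mu\|_1\le C2^J\varepsilon$. On each leaf $I$ we have $\int_I|S'-P_I'|=2\kappa_I\le C\varepsilon$.

Let $I'\in\mathcal D_J$ lie in the leaf $I$. By Whitney's inequality there is a polynomial $Q$ of degree less than $r$, equal to $f$ at an endpoint of $I'$, with $\|h-Q'\|_{I'}\le C\omega_k(h,2^{-J})$. Markov's inequality for $Q-P_I$ on $I'$ gives

$$\|h-P_I'\|_{I'}\le C\{\omega_k(h,2^{-J})+2^J\varepsilon\}.$$

Now use (3.10) and $\omega_{k+1}(f,t)\le t\,\omega_k(h,t)$. □

**Remark 1.** Unlike $G_{n,d}$, the operator $G_N^{(r)}$ is nonlinear, and its slopes and centres depend on $f$. We have not tried to optimize the constants.

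## 4. The lower estimates

In this section we show that both terms of (3.1) are needed in the form stated.

**Theorem 5.** *Let $g$ be a network (1.1) with $N\ge1$ and with arbitrary slopes and centres.*

*(i) Let $\Lambda\ge1$, let $n\ge12\Lambda N$ be an integer, and let $f_n$ be the increasing function $f_n(x)=\pi nx+\cos\pi nx$. If $\sum_{j=1}^N|c_j|\le\Lambda V^+(f_n)$, then*

$$\max_{[-1,1]}|f_n-g|>\tfrac12.$$

*(ii) If $\sum_{j=1}^N|c_j|\le2$, then, with an absolute constant $C$,*

$$\max_{-1\le x\le1}|x-g(x)|\ge e^{-CN^{1/3}}.$$

For $r\ge2$ we have $\omega_r(f_n,t)\le\min(2,\pi nt)^r$ and $\operatorname{osc}f_n=2\pi n$. By (i), the step $1/N$ in Theorem 3 cannot be replaced by $o(1/N)$, and $N^{-\alpha}$ in Theorem 4 cannot be replaced by $o(N^{-\alpha})$. This remains true if the bounds in (1.2) are multiplied by a fixed constant.

For $f(x)=x$ and $r\ge2$ the first term of (3.1) vanishes. By Theorem 3 and (ii), the best cancellation-free error for this function is $\exp(-\Theta(N^{1/3}))$.

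**Proof of (i).** Suppose that the error is at most $1/2$. The central second differences of $g$ with step $1/n$ then have modulus at least $2$ at the $2n-1$ nodes $k/n$, $|k|<n$. They equal

$$\int\big(1/n-|t-k/n|\big)_+\,g''(t)\,dt.$$

Let $R=2\pi\Lambda$, and discard the nodes within $(R+1)/n$ of some centre. At most $(2R+3)N$ nodes are discarded. The kernels of the remaining nodes have sum at most $1/n$ and vanish within $R/n$ of every centre. For all $a>0$,

$$\frac1n\int_{|t|\ge R/n}a^2|s''(at)|\,dt=\frac{2a}ns'\Big(\frac{aR}n\Big)\le\frac1R.$$

Consequently

$$2\big(2n-1-(2R+3)N\big)\le R^{-1}\sum_{j=1}^N|c_j|\le n.$$

This gives $3n\le(8\pi+8)\Lambda N<36\Lambda N$, a contradiction. □

Part (ii) needs two lemmas. The first is a version of Turán's second main theorem on power sums [20]. We include its proof.

**Lemma 2.** *Let $b_j>0$ and $0<|z_j|\le1$ for $1\le j\le P$, and let $m\ge1$ be an integer. Then*

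$$\sum_{|z_j|\ge1/6}b_j\le e^{6P+3m}\max_{m\le\nu<m+P}\Big|\sum_{j=1}^Pb_jz_j^\nu\Big|.$$

**Proof.** Denote the maximum by $M$. Put

$$Q(z)=\prod_j(z-z_j),\qquad U(z)=\sum_j\frac{b_jz_j^m}{z-z_j}.$$

The polynomial $QU$ is determined by the first $P$ terms of the expansion of $U$ at infinity, whose coefficients are at most $M$ in modulus. Hence $|QU|\le P2^PM\le4^PM$ on the unit disc.

By Chebyshev's theorem, a monic polynomial of degree $P$ has modulus at least $(\ell/4)^P$ somewhere on any interval of length $\ell$. So there is $t\in[1/12,1/6]$ with $\prod_j\big|t-|z_j|\big|\ge48^{-P}$. On the circle $|z|=t$ we then have $|U|\le192^PM$. The residue theorem outside this circle gives

$$\sum_{|z_j|>t}b_j=-\frac1{2\pi i}\oint_{|z|=t}z^{-m}U(z)\,dz\le12^m192^PM.$$

This proves the lemma. □

The second lemma says that a network with positive output weights can be very close to a linear function only if each neuron of appreciable weight has many neighbours.

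**Lemma 3.** *There are absolute constants $R,C_3\ge1$ with the following property. Let $n\ge1$ be real, and let*

$$g(x)=\sum_{j=1}^Nc_js\Big(\frac{x-x_j}{\sigma_j}\Big),\qquad c_j,\sigma_j>0,\qquad\sum_jc_j\le e^nc_1.$$

*Suppose that at most $n$ indices satisfy $|x_j-x_1|\le R\sigma_1$. Then for every affine function $\ell$,*

$$\sup_{x\in\mathbb R}|g(x)-\ell(x)|\exp\Big(-\frac n2\sqrt{|x-x_1|/\sigma_1}\Big)\ge c_1e^{-C_3n}.$$

**Proof.** Normalize so that $x_1=0$ and $\sigma_1=1$. Set

$$\rho_0=256^4,\quad B=96\rho_0^{5/4},\quad A=8B,\quad R=2(13A)^2,\quad\mathcal N=\{j:|x_j|\le R\}.$$

*Step 1. Choice of a neuron.* Define

$$D(\sigma)=n\sigma^{1/4}+\sum_{j\in\mathcal N}\min\Big(\frac\sigma{\sigma_j},\frac{\sigma_j}\sigma\Big)^{1/4},\qquad W(\sigma)=\int_0^\sigma D(t)\frac{dt}t.$$

Then $4n\sigma^{1/4}\le W(\sigma)\le4n\sigma^{1/4}+8n$. Since $\sigma^{-1/4}D(\sigma)$ is nonincreasing,

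$$W(\sigma)-W(\sigma/16)\ge2D(\sigma),\qquad W(\rho\sigma)-W(\sigma)\le4\rho^{1/4}D(\sigma)\quad(\rho\ge1). \tag{4.1}$$

Let $*$ be an index maximizing $c_j\exp(-AW(\sigma_j)-n\sqrt{|x_j|})$. Comparison with $j=1$ gives

$$c_*\ge c_1e^{-12An},\qquad AW(\sigma_*)+n\sqrt{|x_*|}\le13An. \tag{4.2}$$

Hence $\sigma_*^{1/4}\le4$ and $|x_*|\le R/2$. In particular $*\in\mathcal N$, and $D:=D(\sigma_*)$ satisfies

$$1\le D\le5n,\qquad n\sqrt{\sigma_*}\le4D\le BD/4. \tag{4.3}$$

As a function of $t=(x-x_*)/\sigma_*$, the $j$th term of $g$ has the poles

$$\zeta_{jl}=\frac{x_j-x_*+i\pi(2l+1)\sigma_j}{\sigma_*},\qquad l\ge0,$$

in the upper half-plane. Each has residue $b_j=c_j\sigma_j/\sigma_*>0$. Put $\rho_j=|\zeta_{j0}|$. By maximality and (4.3),

$$c_j\le c_*\exp\Big(A\big(W(\sigma_j)-W(\sigma_*)\big)+\tfrac14BD\sqrt{\rho_j}\Big). \tag{4.4}$$

*Step 2. Power sums.* Let $\psi(z)=\exp(-\sqrt{-iz})$ on the closed upper half-plane, with the principal square root. For $\nu\ge1$,

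$$|\psi(z)|^\nu\le e^{-\nu\sqrt{|z|/2}}\le e^{-\nu\sqrt{|z|}/2}\,e^{-\sqrt{|z|}/5}. \tag{4.5}$$

We integrate each term of $g-\ell$ around large rectangles in the upper half-plane, whose upper sides pass midway between the poles of that term. For integers $\nu\ge1$ this gives

$$Z_\nu:=\frac1{2\pi i}\int_{\mathbb R}(g-\ell)(x_*+\sigma_*t)\,\psi(t)^\nu dt=\sum_j\sum_{l\ge0}b_j\psi(\zeta_{jl})^\nu.$$

Since $\pi^{-1}\int_0^\infty e^{-\sqrt y/5}dy<16$, (4.5) and comparison with an integral show that

$$\sum_{l:\,|\zeta_{jl}|\ge\rho}b_j|\psi(\zeta_{jl})|^\nu\le16c_je^{-\nu\sqrt\rho/2}\qquad(\rho>0). \tag{4.6}$$

Call $\zeta_{jl}$ *principal* if $j\in\mathcal N$, $\sigma_j>\sigma_*/16$ and $|\zeta_{jl}|\le\rho_0$. By the definition of $D$, at most $D\rho_0^{1/4}$ neurons have principal poles, and each has at most $16\rho_0$ of them. So the number $P$ of principal poles satisfies $6P\le BD$.

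*Step 3. The other poles.* Let $\nu\ge BD$. We show that each of the following three groups contributes at most $16c_*e^{-8BD}$ to $|Z_\nu|$.

(a) *Neurons $j\in\mathcal N$ with $\sigma_j\le\sigma_*/16$.* Order them by decreasing $\sigma_j$, and let $j$ be the $k$th. The summand of $D(\cdot)$ belonging to each of the first $k$ neurons $i$ contributes at least $2$ to $W(\sigma_*)-W(\sigma_j)$, from the range $[\sigma_i,16\sigma_i]$. With (4.1) this gives

$$W(\sigma_*)-W(\sigma_j)\ge\max(2D,2k)\ge D+k.$$

By (4.4) and (4.6), this neuron contributes at most $16c_*e^{-A(D+k)}$. Summing over $k$ gives the bound.

(b) *Nonprincipal poles of the other neurons in $\mathcal N$.* Put $\bar\rho_j=\max(\rho_j,\rho_0)$. Then $1/\bar\rho_j\le\sigma_j/\sigma_*\le\bar\rho_j$, so $\sum_j\bar\rho_j^{-1/4}\le D$ over this group. By (4.1), (4.4) and (4.6), neuron $j$ contributes at most

$$16c_*\exp\big(32BD\bar\rho_j^{1/4}-\tfrac14BD\bar\rho_j^{1/2}\big)\le16c_*\exp\big(-32BD\bar\rho_j^{1/4}\big)\le\frac{16c_*e^{-8BD}}{D\bar\rho_j^{1/4}}.$$

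Summing over $j$ gives the bound.

(c) *Neurons outside $\mathcal N$.* By (4.2), their total weight is at most $e^{13An}c_*$. Also $\sqrt{\rho_j}\ge13A/\sqrt{\sigma_*}$. Using $\sigma_*^{1/4}\le4$ and $D\ge n\sigma_*^{1/4}$, we get

$$\tfrac14BD\sqrt{\rho_j}\ge\max(8BD,13An).$$

The bound follows from (4.6).

*Step 4. Conclusion.* The pole $\zeta_{*0}=i\pi$ is principal, its residue is $c_*$, and $\psi(i\pi)=e^{-\sqrt\pi}>1/6$. Apply Lemma 2 to the values of $\psi$ at the principal poles, with $m=\lceil BD\rceil\le2BD$. For some $\nu\ge BD$,

$$c_*\le e^{7BD}\big(|Z_\nu|+48c_*e^{-8BD}\big).$$

By (4.2) and (4.3), it follows that

$$|Z_\nu|\ge\tfrac12c_*e^{-7BD}\ge\tfrac12c_1e^{-(12A+35B)n}.$$

On the other hand, for $x=x_*+\sigma_*t$, (4.3) gives

$$\nu\sqrt{|t|}\ge n\sqrt{|x-x_*|}\ge n\sqrt{|x|}-n\sqrt R.$$

Inserting (4.5) in the integral that defines $Z_\nu$, we obtain

$$|Z_\nu|\le16e^{n\sqrt R/2}\sup_x|g(x)-\ell(x)|e^{-n\sqrt{|x|}/2}.$$

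The two bounds for $|Z_\nu|$ prove the lemma. □

**Proof of Theorem 5(ii).** Suppose that $|g(x)-x|\le e^{-L}$ on $[-1,1]$. It suffices to prove that $N\ge cL^3$ whenever $L$ exceeds an absolute constant. We assume that $L$ is large and, as we may, that $N\le L^3$. Write $\sigma_j=1/a_j$ and $d_j=1-|x_j|$.

*Step 1. The neurons are steep.* Let $\lambda_j$ be the integral of $\varphi_{a_j}(\cdot-x_j)$ outside $[-1,1]$. We have

$$g(1)-g(-1)=\sum_{j=1}^Nc_j(1-\lambda_j)\ge2-2e^{-L}.$$

Since $\sum_{j=1}^N|c_j|\le2$, it follows that

$$\sum_{c_j<0}|c_j|+\sum_{c_j>0}c_j\lambda_j\le2e^{-L}. \tag{4.7}$$

Delete all neurons with $c_j<e^{-L/2}$, and call the resulting network $\tilde g$. From now on only the remaining neurons are counted. With $F(x)=\max(-1,\min(x,1))$, (4.7) and $N\le L^3$ give

$$\sup_{\mathbb R}|\tilde g-F|\le e^{-L/3}. \tag{4.8}$$

Every remaining neuron satisfies $s(-d_j/\sigma_j)\le\lambda_j\le2e^{-L/2}$. Hence

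$$d_j>0,\qquad\sigma_j\le3d_j/L. \tag{4.9}$$

*Step 2. Heavy neurons have many neighbours.* Let $n=L/(4(C_3+1))$, and call a neuron *heavy* if $c_j\ge2e^{-n}$. We claim that a heavy neuron $j$ has more than $n$ centres within $R\sigma_j$ of $x_j$, counted with multiplicity.

Suppose not. For $|x|\ge1$, the number $u=|x-x_j|/\sigma_j$ satisfies $u\ge L/3$ and $|x-F(x)|\le u$. Lemma 3 with $\ell(x)=x-c_0$, together with (4.8), then gives

$$e^{-L/4}\le e^{-L/3}+\sup_{u\ge L/3}ue^{-n\sqrt u/2}.$$

This is false for large $L$, which proves the claim.

*Step 3. Counting.* Put $y_j=1+x_j$, and fix $y\in[e^{-n/2},1/32]$. By (4.8), $\tilde g$ increases by at least $y-2e^{-L/3}$ on $[-1+y,-1+2y]$.

A neuron with $y_j\notin[y/2,4y]$ has its centre at distance at least $y_j/2\ge d_j/2$ from this interval. By (4.9), all such neurons contribute at most $2e^{-L/6}$ to the increase. The neurons that are not heavy contribute at most $2L^3e^{-n}$. Both quantities are $o(y)$, uniformly in $y$. Thus the heavy neurons with $y_j\in[y/2,4y]$ have total weight at least $y/2$.

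By (4.9), these neurons have $\sigma_j\le\sigma:=12y/L$. Those whose centres lie in a given interval of length $4R\sigma$ have total weight at most $10(R+1)\sigma$. Indeed, on that interval enlarged by $\sigma$ at each end, each of them increases by at least $(s(1)-s(-1))c_j\ge\frac25c_j$. By (4.8), $\tilde g$ increases there by at most $(4R+4)\sigma$.

Among their centres, choose a maximal subset with mutual distances greater than $2R\sigma$. By the last two paragraphs it has at least $L/(240(R+1))$ elements. The $R\sigma$-neighbourhoods of these elements are disjoint, and by Step 2 each contains more than $n$ centres. For large $L$, all these centres satisfy $y_j\in[y/4,5y]$. Hence at least $cL^2$ neurons have $y_j\in[y/4,5y]$.

Finally take $y=32^{-k}$ for $1\le k\le n/(2\ln32)$. The intervals $[y/4,5y]$ are disjoint, and their number is at least a constant multiple of $L$. Therefore $N\ge cL^3$. □

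**Remark 2.** Theorem 5 uses the bounds on the output weights. Without them, $f(x)=x$ is a uniform limit of one-neuron networks, so (ii) fails. For unrestricted logistic networks the lower estimates of [11] differ from the step $1/N$ by a logarithmic factor, and we do not close that gap.
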